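# A short proof of the regret bound for online subgradient push-sum on time-varying directed graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**—Akbari, Gharesifard and Linder bounded the individual regret of the online subgradient push-sum algorithm by $\mathcal O((\ln T)^2)$, for locally strongly convex costs on uniformly strongly connected digraphs. We give a short proof of their theorem, including its constants, from first principles. It rests on one identity for the disagreement between agents and one inequality for a single time step. Applied at the best fixed decision, the inequality telescopes to a regret bound, which is in fact $\mathcal O(\ln T)$. Applied at the origin, it keeps the states in the ball where the costs are strongly convex. We also observe that the ball in the original hypothesis is too large for any costs to satisfy that hypothesis. Our proof does not exploit this, and works under weaker hypotheses that can be met.

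## I. INTRODUCTION

In distributed online optimization, agents repeatedly choose states, learn private cost functions afterwards, and exchange messages with their neighbours. Each agent tries to do nearly as well on the total cost as the best fixed decision in hindsight. One-way links make this harder, since the agents cannot in general use doubly stochastic weights. The push-sum protocol [2] corrects the resulting imbalance with an auxiliary scalar at each node.

For one agent and strongly convex costs, a telescoping argument gives logarithmic regret [3]. Distributed versions appear in [4], [5], [6]; see also the monograph [7]. Nedić and Olshevsky [8], [9] analysed push-sum with subgradient steps for fixed costs on time-varying digraphs, and Lin and Liu [10] sharpened their rates.

Akbari, Gharesifard and Linder [1] treated the online problem. Their proof imports a disagreement estimate from [9]. It confines the states to a ball using the geometry of $\beta$-central functions and three lemmas of [5]. It then bounds an auxiliary network regret, splitting a cross term into four sums, and finally passes to the individual regret.

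*Statement of contributions:* We prove [1, Theorem 5.2] without $\beta$-centrality, the network regret, or the expansion of the cross term, and we prove the disagreement estimate instead of importing it. Three observations shorten the argument.

1. An agent's push-sum weight, divided by the number of agents, is an average of the entries in that agent's row of each transition matrix. This gives the disagreement estimate at once.
2. A Lipschitz function can be strongly convex only on a set of bounded diameter. On that set the quadratic term is itself Lipschitz, which removes the cross term and the second logarithm.
3. The inequality that bounds the regret also confines the states.

The telescoping comes from [3], and the closest precursor of our one-step inequality is [9, Lemma 2], which assumes bounded states. Lemma 5.4 is classical; see [8]. Lemma 5.5 is [8, Lemma 1(a)] with a smaller constant, and the comparison in its proof is related to [10, Proposition 1]. Bounding iterates inductively through a descent inequality is a familiar device in centralized optimization. Our contribution is the short argument; logarithmic rates are already known in the related settings above.

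*Organization:* Sections II–IV fix the notation, the problem and the algorithm. Section V states the result, proves it in Subsection A, and examines its hypotheses in Subsection B. Section VI gives an example and Section VII concludes. The Appendix records better network constants for regular graphs.

## II. MATHEMATICAL PRELIMINARIES

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the 1-norm, and $\bar B(0,\rho)$ for the closed Euclidean ball of radius $\rho$ about the origin. The *oscillation* of a vector is its largest entry minus its smallest.

*Convex analysis:* A convex function $f:\mathbb R^d\to\mathbb R$ has *$\ell$-bounded subgradients* if $\|g\|_1\le \ell$ for every subgradient $g$ at every point. It is then $\ell$-Lipschitz. It is *$\mu$-strongly convex on $D$* if

$$f(u)\ge f(v)+g^\top(u-v)+\tfrac\mu2\|u-v\|^2\qquad(u,v\in D,\ g\in\partial f(v)).\tag{1}$$

If $f$ has both properties, adding (1) to its copy with $u$ and $v$ exchanged gives

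$$\mu\|u-v\|\le 2\ell\qquad(u,v\in D).\tag{2}$$

*Graph theory:* Let $\mathcal G(t)$, $t\ge0$, be digraphs on $\mathcal V=\{1,\dots,n\}$ with a self-loop at each vertex. A *window* is a set of times $\{kB+1,\dots,(k+1)B\}$ with $k\ge1$. We assume throughout that the sequence is *$B$-strongly connected*: the union of the graphs over each window is strongly connected.

## III. PROBLEM STATEMENT

At each time $t\in\{1,\dots,T\}$, agent $i$ chooses $z_i(t)\in\mathbb R^d$ and then receives a subgradient $g_i(t)$ of a convex cost $f_i^t:\mathbb R^d\to\mathbb R$ at that point. Put $f^t=\sum_if_i^t$, and let $z^*$ minimize $F=\sum_{t=1}^Tf^t$ over $\mathbb R^d$. The *regret of agent $j$* is

$$R^j(T)=\sum_{t=1}^T\big(f^t(z_j(t))-f^t(z^*)\big).$$

## IV. DISTRIBUTED ONLINE SUBGRADIENT PUSH-SUM ALGORITHM

Let $d_k^{\rm out}(t)$ be the out-degree of $k$ in $\mathcal G(t)$, counting the self-loop. Set $a_{ik}(t)=1/d_k^{\rm out}(t)$ if there is an edge from $k$ to $i$, and $a_{ik}(t)=0$ otherwise. The matrix $A(t)=[a_{ik}(t)]$ is column stochastic, and its nonzero entries are at least $1/n$. Starting from arbitrary $x_i(0)\in\mathbb R^d$ and $y_i(0)=1$, with learning rate $\alpha$, the algorithm of [1] computes

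$$\begin{aligned}w_i(t)&=\sum_ka_{ik}(t-1)x_k(t-1),& y_i(t)&=\sum_ka_{ik}(t-1)y_k(t-1),\\ z_i(t)&=w_i(t)/y_i(t),& x_i(t)&=w_i(t)-\alpha(t)g_i(t).\end{aligned}\tag{3}$$

Let $\bar x(t)=\frac1n\sum_ix_i(t)$. The $y_i(t)$ are positive and sum to $n$, and column stochasticity gives

$$\bar x(t-1)=\sum_i\frac{y_i(t)}n\,z_i(t),\qquad \bar x(t)=\bar x(t-1)-\frac{\alpha(t)}n\sum_ig_i(t).\tag{4}$$

The *disagreement* at time $t$ is $e(t)=\max_i\|z_i(t)-\bar x(t-1)\|$.

Let $P(t,s)=A(t-1)\cdots A(s)$. The network enters through any constants $\delta>0$ and $\lambda\in[0,1)$ such that, for all $i$ and $0\le s<t\le T$,

$$y_i(t)\ge\delta,\qquad\text{row $i$ of $P(t,s)$ has oscillation at most }2\lambda^{t-1-s}.\tag{5}$$

Here $0^0=1$. Lemma 5.4 and the Appendix show that the values of $\delta$ and $\lambda$ listed in [1, Lemma 5.5] satisfy (5).

## V. MAIN RESULT

Given positive constants $\mu,K_1,L_1,\dots,L_n$, write

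$$L=\sum_iL_i,\qquad G=\frac L{n\mu},\qquad X=\sum_i\|x_i(0)\|_1,\qquad \Delta=\|\bar x(0)-z^*\|,\qquad\kappa=\frac1{\delta(1-\lambda)}.$$

**Assumption 5.1:** Each convex function $f_i^t$

(i) has $L_i$-bounded subgradients and a minimizer in $\bar B(0,K_1/2)$, and

(ii) is $\mu$-strongly convex on $D=\bar B(0,\rho)$, where $\rho^2>GK_1$.

As in [1, Lemma A.1], $K_2$ denotes an upper bound on the disagreements $e(t)$. By Lemma 5.5, which uses only the subgradient bounds, $K_2=2\kappa(X+L\alpha(1))$ is always a valid choice.

**Theorem 5.2 (Logarithmic individual regret):** Let Assumption 5.1 hold, and run (3) with $\alpha(t)=\frac1{\mu(t+\tau)}$, where $\tau\ge0$.

(a) If all the states $z_i(t)$, $1\le t\le T$, lie in $D$, then for every agent $j$,

$$R^j(T)\le\frac{n\mu\tau}2\Delta^2+10\kappa LX+\Big(10\kappa+\frac1{2n}\Big)\frac{L^2}\mu(1+\ln T).\tag{6}$$

(b) All these states lie in $D$ if $\rho\ge r+K_2$, where

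$$r=\max\Big\{\|\bar x(0)\|,\ \sqrt{G\big(K_1+8K_2+\tfrac G{1+\tau}\big)}\Big\}.\tag{7}$$

The main theorem of [1] follows from the case $\tau=0$.

**Corollary 5.3 ([1, Theorem 5.2]):** Let $\alpha(t)=\frac1{\mu t}$. With $\beta=\frac{\mu K_1}{2L}$ and $0<\epsilon<\beta\le1$, put

$$r_\beta=\max\Big\{\frac{K_1+K_2}{\beta\sqrt{1-\epsilon^2}-\epsilon\sqrt{1-\beta^2}},\ \frac G{2\epsilon}\Big\},\qquad H=r_\beta+\|\bar x(0)\|+K_2+G.$$

Suppose that each $f_i^t$ satisfies Assumption 5.1(i) and is $\mu$-strongly convex on $\bar B(0,H)$. Then for every agent $j$,

$$R^j(T)\le C_1+C_2(1+\ln T)+C_3(1+\ln T)^2,\tag{8}$$

where

$$\begin{aligned}C_1&=8\kappa X(L+n\mu\Delta+2nL_j)+\frac{n\mu}2\Delta^2,\\ C_2&=8\kappa L\Big(\frac L\mu+X+\frac{2nL_j}\mu+n\Delta\Big)+\frac{L^2}{2n\mu},\qquad C_3=\frac{8\kappa L^2}\mu.\end{aligned}$$

Shifting the learning rate by $\tau$ is standard (see, e.g., [11]) and adds no work to the proof. Subsection B explains why we allow it.

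### A. Proof of the main result

The first lemma supplies the network constants.

**Lemma 5.4:** Condition (5) holds with $\delta=n^{-nB}$ and $\lambda=(1-\delta)^{1/(nB)}$.

*Proof:* The case $n=1$ is trivial, so let $n\ge2$ and $N=nB$. For $s\ge1$, the times $s,\dots,s+N-1$ contain $n-1$ windows. As $t$ increases, the support of a column of $P(t,s)$ never shrinks, because of the self-loops. Unless it is all of $\mathcal V$, it grows in each window, because some edge leaves it. So every entry of $P(s+N,s)$ is positive, and hence at least $n^{-N}=\delta$. This gives $y_i(t)\ge\delta$ for $t>N$. For $t\le N$, the self-loops give $y_i(t)\ge n^{-t}\ge\delta$.

Right multiplication by a column stochastic matrix replaces the entries of a row vector by averages of them, so it cannot increase the oscillation. For $P(s+N,s)$, each average puts weight at least $\delta$ on the smallest entry, so the oscillation is multiplied by at most $1-\delta$. Thus each row of $P(t,s)$, $s\ge 0$, has oscillation at most $(1-\delta)^{\lfloor(t-1-s)/N\rfloor}\le2\lambda^{t-1-s}$. ∎

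**Lemma 5.5 (Disagreement):** For $1\le t\le T$,

$$e(t)\le\frac2\delta\Big(\lambda^{t-1}X+L\sum_{s=1}^{t-1}\lambda^{t-1-s}\alpha(s)\Big).\tag{9}$$

*Proof:* Put $\xi_k(0)=x_k(0)$, and $\xi_k(s)=-\alpha(s)g_k(s)$ for $s\ge1$. With sums over $0\le s<t$ and $k\in\mathcal V$, (3) and (4) give $w_i(t)=\sum_{s,k}P_{ik}(t,s)\xi_k(s)$ and $\bar x(t-1)=\frac1n\sum_{s,k}\xi_k(s)$. Hence

$$y_i(t)\big(z_i(t)-\bar x(t-1)\big)=\sum_{s,k}\Big(P_{ik}(t,s)-\frac{y_i(t)}n\Big)\xi_k(s).$$

Now $y_i(t)/n=\sum_mP_{im}(t,s)\,y_m(s)/n$ is an average of the entries in row $i$ of $P(t,s)$. By (5), each coefficient on the right has absolute value at most $2\lambda^{t-1-s}$. Take norms and divide by $y_i(t)\ge\delta$. ∎

The last lemma concerns the potential $V_t(u)=\frac{n\mu}2(t+\tau)\|\bar x(t)-u\|^2$.

**Lemma 5.6 (One step):** In the setting of Theorem 5.2, suppose that $z_1(t),\dots,z_n(t)\in D$. Then for all $u\in D$,

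$$f^t(\bar x(t-1))-f^t(u)\le V_{t-1}(u)-V_t(u)+4Le(t)+\frac{L^2}{2n}\alpha(t).\tag{10}$$

*Proof:* Write $\bar x=\bar x(t-1)$, which lies in $D$ by (4). The function

$$\phi_i(v)=f_i^t(v)-f_i^t(u)-g_i(t)^\top(v-u)+\tfrac\mu2\|v-u\|^2$$

satisfies $\phi_i(z_i(t))\le0$ by (1). By (2), it is Lipschitz on $D$ with constant $L_i+L_i+2L_i$. So $\phi_i(\bar x)\le4L_ie(t)$. Summing over $i$, with $g=\sum_ig_i(t)$, we get

$$f^t(\bar x)-f^t(u)\le g^\top(\bar x-u)-\frac{n\mu}2\|\bar x-u\|^2+4Le(t).$$

Expanding $\|\bar x(t)-u\|^2$ by (4) gives

$$g^\top(\bar x-u)=\frac{n\mu(t+\tau)}2\big(\|\bar x-u\|^2-\|\bar x(t)-u\|^2\big)+\frac{\alpha(t)}{2n}\|g\|^2.$$

Substitute this and use $\|g\|\le L$. ∎

*Proof of Theorem 5.2:* Assumption 5.1(i) gives

$$f_i^t(0)-f_i^t(v)\le L_iK_1/2\qquad(v\in\mathbb R^d).\tag{11}$$

We first check that $z^*\in D$. If not, let $v=\rho z^*/\|z^*\|$, choose a subgradient of each $f_i^t$ at $v$, and let $g$ be their sum. Then $g^\top(z^*-v)\le F(z^*)-F(v)\le0$, so $g^\top v\le0$. Summing (1) with $u=0$ and using (11), we get $\frac{nT\mu}2\rho^2\le F(0)-F(v)\le TLK_1/2$. This contradicts $\rho^2>GK_1$.

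(a) Take $u=z^*$ in (10), use $f^t(z_j(t))\le f^t(\bar x(t-1))+Le(t)$, and sum over $t$:

$$R^j(T)\le V_0(z^*)+5L\sum_{t=1}^Te(t)+\frac{L^2}{2n}\sum_{t=1}^T\alpha(t).$$

Summing the geometric series in (9) gives $\sum_te(t)\le2\kappa\big(X+L\sum_t\alpha(t)\big)$. Since $\sum_t\alpha(t)\le(1+\ln T)/\mu$, we obtain (6).

(b) We show by induction that $\|\bar x(t)\|\le r$, which holds for $t=0$. If $\|\bar x(t-1)\|\le r$, then $\|z_i(t)\|\le r+K_2\le\rho$ for all $i$. So (10) applies with $u=0$, and (11) and (7) give

$$V_t(0)\le V_{t-1}(0)+\frac L2\Big(K_1+8K_2+\frac G{1+\tau}\Big)\le\frac{n\mu}2(t-1+\tau)r^2+\frac{n\mu}2r^2.$$

Thus $\|\bar x(t)\|\le r$. The induction has also shown that every $z_i(t)$ lies in $D$. ∎

*Proof of Corollary 5.3:* We have $r_\beta\ge(K_1+K_2)/\beta$ and $K_1/\beta=2nG$. Hence $r_\beta\ge K_1$ and $r_\beta^2\ge(2G+K_2)^2\ge8GK_2$, so

$$(G+r_\beta)^2\ge G(K_1+8K_2+G).$$

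For $\tau=0$ this gives $H\ge r+K_2$, and in particular $H^2>GK_1$. Theorem 5.2 with $\rho=H$ yields (6). Since $1+\ln T\ge1$, the right side of (8) is at least

$$16\kappa LX+\Big(16\kappa+\frac1{2n}\Big)\frac{L^2}\mu(1+\ln T),$$

which exceeds the right side of (6). ∎

### B. Dependence of the bound on the ball of strong convexity

The proof is complete, but the hypothesis of [1] needs a comment. Bounded subgradients are known to be incompatible with global strong convexity [11], and the same obstruction arises on large balls. Applied to antipodal points of $D$, (2) gives

$$\rho\le\min_iL_i/\mu\le G.\tag{12}$$

Since $H>G$, no costs satisfy [1, Assumption 5.1] as written. The same is true of the radius condition in Theorem 5.2(b) when $\tau=0$.

Subsection A never uses this contradiction. As Section VI shows, part (a) applies to actual costs with $\tau=0$, and part (b) does so on every $B$-strongly connected sequence once $\tau$ is large enough. The next result repairs the statement of [1] for its own learning rate, with arbitrary initial states and a ball that does not depend on the graphs.

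**Proposition 5.7:** Let $\tau=0$. Under Assumption 5.1 alone, (6) holds after adding a constant that depends only on $n,\mu,L,K_1,\rho,X,\delta,\lambda$.

*Proof:* Let $m(z)=\min\{\|z\|^2,\rho^2\}$. Write $z=z_i(t)$ and $g=g_i(t)$, and let $v$ be the point of $D$ nearest to $z$. Choose $h\in\partial f_i^t(v)$, with $h=g$ if $v=z$. Monotonicity of subgradients gives $g^\top v\ge h^\top v$. By convexity, (1) and (11),

$$g^\top z\ge g^\top(z-v)+h^\top v\ge f_i^t(z)-f_i^t(0)+\tfrac\mu2m(z)\ge\tfrac\mu2m(z)-L_iK_1/2.$$

The function $m$ is $2\rho$-Lipschitz. So by (12), replacing $z$ by $\bar x(t-1)$ in the outer inequality costs at most $2L_ie(t)$. Then (4) gives

$$\|\bar x(t)\|^2\le\|\bar x(t-1)\|^2-\frac1t\Big(m(\bar x(t-1))-G\big(K_1+4e(t)+G/t\big)\Big).$$

Let $b=(GK_1+\rho^2)/2$ and $\gamma=\rho^2-b>0$. The right side of (9) tends to zero, so there is $t_0$ such that $G(K_1+4e(t)+G/t)\le b$ for $t>t_0$. For these $t$, the numbers $c_t=\max\{\|\bar x(t)\|^2-b,0\}$ satisfy

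$$c_t\le c_{t-1}-\tfrac1t\min\{c_{t-1},\gamma\}.$$

By (4), $\|\bar x(t)\|\le X+Gt$. With $Q=\gamma+(X+Gt_0)^2$, it follows that $c_t\le Q\prod_{s=t_0+1}^t\big(1-\frac\gamma{Qs}\big)$, and this bound tends to zero. As $b<\rho^2$, there is $t_1$ such that all $z_i(t)$ with $t>t_1$ lie in $D$. Both $t_0$ and $t_1$ depend only on the listed parameters.

Now sum (10) over $t_1<t\le T$, as in the proof of Theorem 5.2(a). The extra terms are the regret of the rounds $t\le t_1$ and, if $T>t_1$, the potential $V_{t_1}(z^*)$. They are bounded in terms of the listed parameters by (9), $\|z^*\|\le\rho$ and $\|\bar x(t)\|\le X+Gt$. ∎

## VI. SENSOR NETWORKS

Consider a robust version of the estimation problem in [1]. Sensor $i$ observes $q_i^t\in[-1,1]$ and has cost $f_i^t(z)=h_M(z-q_i^t)$. Here $M\ge4$, and the Huber loss $h_M(v)$ equals $v^2/2$ for $|v|\le M$ and $M|v|-M^2/2$ otherwise. Assumption 5.1 holds with $\mu=1$, $L_i=G=M$, $K_1=2$ and $\rho=M-1$. Proposition 5.7 therefore gives logarithmic regret from any fixed initial states. We describe three cases.

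*1) Arbitrary graphs and zero initial states:* We may take $K_2=2\kappa nM/(1+\tau)$. As $\tau\to\infty$, $r+K_2$ tends to $\sqrt{2M}<\rho$. So both parts of Theorem 5.2 apply for some $\tau$ depending only on $n$, $\kappa$ and $M$.

*2) Regular graphs, zero initial states and $\tau=0$:* Here $y_i(t)=1$. By induction, $x_i(t)=(1-1/t)z_i(t)+q_i^t/t$ and all states stay in $[-1,1]$. So Theorem 5.2(a) gives (6), and hence (8).

*3) A distant initial state:* Let $n=1$, $\tau=0$, $q_1^t=0$ and $x_1(0)=M(2+\ln T)$. The state stays at least $M$ up to time $T$, so the regret is at least $TM^2/2$. The right sides of (6) and (8) are $\mathcal O((\ln T)^2)$. Thus the additive constant in Proposition 5.7, which depends on the initial states, cannot be omitted.

## VII. CONCLUSIONS AND FUTURE WORK

The regret bound of [1], improved to a single logarithm, follows from an identity for the disagreement and one inequality used twice. The argument applies under hypotheses that, unlike the original ones, can be satisfied. We have not optimized the additive constant in Proposition 5.7, and its best dependence on the network remains to be determined.

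## APPENDIX

Suppose that $n\ge2$ and that each $\mathcal G(t)$ is regular, meaning that all its in- and out-degrees are equal. For this case [1] lists the values

$$\delta=1,\qquad\lambda=\min\Big\{\Big(1-\frac1{4n^3}\Big)^{1/B},\ \max_{1\le t\le T}\sigma_2(A(t))\Big\},$$

where $\sigma_2$ is the second largest singular value. We check that they satisfy (5). The proofs in Section V do not depend on this check.

Each $A(t)$ is doubly stochastic, so $y_i(t)=1$. Let $p$ be the $i$th unit vector minus $(1/n,\dots,1/n)^\top$, so that $p$ has zero sum and $\|p\|\le1$. Put $v=A(s+1)^\top\cdots A(t-1)^\top p$. Since the remaining factor $A(s)$ cannot increase oscillation, row $i$ of $P(t,s)$ has oscillation at most $\sqrt2\|v\|$. Each $A(k)^\top$ preserves zero-sum vectors and multiplies their norm by at most $\sigma_2(A(k))\le1$. This gives the second value of $\lambda$.

For the first value we use [12, Lemmas 3 and 5]: if $B$ doubly stochastic $n\times n$ matrices have positive diagonals, nonzero entries at least $\eta$, and a strongly connected union graph, then their product multiplies the squared norm of any zero-sum vector by at most $1-\eta/(2n^2)$. Apply this to the transposed matrices of a window, with $\eta=1/n$. Each window then multiplies the norm by at most $\theta=1-1/(4n^3)\ge31/32$. The times $s+1,\dots,t-1$ contain at least $(t-1-s)/B-2$ windows, so

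$$\sqrt2\|v\|\le\sqrt2\,(32/31)^2\,\theta^{(t-1-s)/B}\le2\,\theta^{(t-1-s)/B}.\qquad∎$$
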